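# Sparse Gradients Allow High-Accuracy Distributed Optimization with Nearly Linear Communication

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gradient sparsification shortens the messages of a distributed optimizer, but in the known analyses the number of messages grows polynomially with the inverse accuracy or the condition number. We show that this growth can be avoided. Suppose that $M$ workers hold any number of convex Lipschitz losses in dimension $d$, each with $s$-sparse subgradients. Then the average loss can be minimized to accuracy $\epsilon$ with $O((M+s)d\log^2(dM/\epsilon))$ broadcast bits. Neither smoothness nor strong convexity is needed, and the bound extends to approximately sparse gradients. For $s\le M$ we determine the communication complexity at every accuracy: it is $\min\{s/\epsilon^2,Md\}$ up to logarithmic factors. The result covers support vector machines and logistic regression with sparse features. It also gives nearly linear two-party protocols for directed minimum cuts and for the cost of a minimum-cost flow.

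## 1 Introduction

When training data are spread over $M$ workers, exchanging gradients can take longer than computing them. Wangni, Wang, Liu and Zhang [1] proposed to keep each coordinate of a stochastic gradient with probability proportional to its magnitude. They showed that an approximately $s$-sparse gradient can then be sent using about $s$ coordinates, with little added variance. This controls the length of one message. The total cost also depends on the number of messages, so the underlying question is how much sparsity can save over an entire optimization.

Take the Lipschitz constant and the radius of the domain to be one, and let $\tilde O$ hide logarithmic factors. Sparsified SGD uses $\tilde O(s/\epsilon^2)$ bits, which is expensive at high accuracy. Cutting-plane methods depend only logarithmically on $1/\epsilon$, but they use about $d$ full gradients. A sum of many sparse gradients is dense, so these methods cost $\tilde O(Md^2)$ bits regardless of $s$.

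In this paper we give a protocol that uses
$$\tilde O\big((M+s)\,d\big)$$
bits, with no dependence on the number of examples. Up to logarithmic factors, the whole optimization costs as much as one dense gradient from each worker and $d$ gradients of single examples. We also prove a lower bound of order $\min\{s/\epsilon^2,Md\}$. For $s\le M$ this settles the question up to logarithmic factors. Sparse SGD is optimal until its cost reaches that of one dense gradient per worker, and beyond that point further accuracy costs only logarithmic factors.

The main idea is to sparsify the cuts of a cutting-plane method. We write the current tangent plane of the objective as a public reference function plus an average of differences. Each difference is between two tangent planes of one example, so it is sparse. We transmit one difference, sampled in proportion to its magnitude under a log-concave distribution over candidate solutions. Both planes lie below the same convex loss. The sampling noise at the optimum is therefore bounded by the gaps between the planes and the losses, and these are the gaps that the algorithm reduces. This fact replaces the smoothness and strong convexity used in variance reduction.

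## 2 Related works

Many methods compress the messages of first-order algorithms. Examples are quantization [2], sparsification [1], error feedback [3], and accelerated methods with compression [4, 5]. Communication sublinear in $d$ is possible under norm constraints [6] or spectral decay [7]. All of these bounds are polynomial in $1/\epsilon$ or in a condition number.

The study of bit complexity at high accuracy goes back to Tsitsiklis and Luo [8], whose center-of-gravity protocol uses $\tilde O(d^2)$ bits for two workers. Regression and linear programming are studied in [9, 10]. The closest general result is due to Ghadiri et al. [10], who minimize a sum of convex functions with $\tilde O(\sum_m d_m^2)$ bits when the $m$-th function involves $d_m$ coordinates. For $N$ examples that each involve $s$ coordinates, this gives $\tilde O(\min\{Ns^2,Md^2\})$.

Sending few examples is known to suffice for special objectives. Row sampling with iterative refinement handles least squares and related losses that satisfy growth conditions [11]. Logistic regression, however, has no small relative-error coreset in general [12]. For feasibility problems it is enough to send violated constraints [13]. Blikstad et al. [14] used sparse cuts of this kind to solve bipartite matching on $d$ vertices with $\tilde O(d)$ bits. Edge capacities turn the constraints into a sum of losses, and the best two-party bound we know for capacitated flows is $\tilde O(d^{3/2})$ [15].

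Our protocol draws on several earlier ideas. Sparsifying a gradient difference while keeping an accurate reference gradient is the second variant of SVRG [16] described in [1]. Sampling from differences also appears in [17]. Exponential weights over a convex body are standard [18], and they have been used for search under corrupted feedback [19]. Paying for the absolute losses of the comparator is a feature of multiplicative weights [20], and averaged tangent planes are the lower models of [21]. Our lower bound follows the approach to approximate sums in [22].

## 3 Algorithms

Let $\mathcal W\subset\mathbb R^d$ be a compact convex set with nonempty interior. We assume that $0\in\mathcal W$ and that $\|w\|_2\le R$ on $\mathcal W$. We consider
$$\min_{w\in\mathcal W}\quad f(w):=f_0(w)+\frac1N\sum_{n=1}^N f_n(w),\tag{1}$$
where all the functions are convex. Worker $m$ knows the losses with indices in $I_m$, and the sets $I_1,\dots,I_M$, some of which may be empty, partition $[N]$. Their sizes and the regularizer $f_0$ are public.

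For every $n\ge0$ and $w\in\mathcal W$ we fix a subgradient $g_n(w)$ of $f_n$, and we assume $\|g_n(w)\|_2\le G$. After subtracting constants, $f_n(0)=0$. We write $w^*$ for a minimizer and $f^*=f(w^*)$. Throughout, $0<\epsilon\le GR/4$.

We use the standard broadcast, or blackboard, model. Every message is seen by all workers and is counted once. The transcript and the public coins determine the next speaker, the stopping time, and the output $\hat w\in\mathcal W$. Local computation is free. A protocol is *$\epsilon$-accurate* if $\mathbb E f(\hat w)\le f^*+\epsilon$ on every instance. Its *cost* is the expected number of bits on the worst instance.

### 3.1 Mathematical formulation

The center-of-gravity method removes a halfspace after each query. A noisy cut might remove the optimum, so we use a softer update. We keep a log-concave density $\pi$ on $\mathcal W$. Given an affine function $y$, we multiply $\pi$ by $e^{-\sigma\psi(y)}$ and normalize, where $\sigma$ is a small constant and
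$$\psi(x)=x+\tfrac1{10}|x|.$$
The function $\psi$ is convex, so the density stays log-concave. The magnitude of an affine function $z$ is measured by
$$\|z\|_\pi=\big(\mathbb E_{u\sim\pi}\,z(u)^2\big)^{1/2}.$$

We use the following consequence of Borell's lemma [23]. There is a universal constant $C_0\ge1$ such that every real log-concave random variable $X$, centered or not, satisfies
$$\mathbb E|X|^j\le j!\,(C_0\,\mathbb E|X|)^j,\qquad j=1,2,\dots\tag{2}$$
Set $\sigma=1/(320C_0^3)$ and $\kappa=1/(40C_0)$.

**Proposition 1.** *Let $\pi$ be a log-concave density with mean $w$, and let $y$ be affine with $\|y\|_\pi\le1$. Then*
$$\log\mathbb E_{u\sim\pi}\,e^{-\sigma\psi(y(u))}\le-\sigma\big(y(w)+\kappa\|y\|_\pi\big).$$

*Proof.* Let $X=y(u)$ and $a=\|y\|_\pi$. The variable $X$ is log-concave or constant, and $\mathbb EX=y(w)$. By (2) with $j=2$, we have $a/(2C_0)\le\mathbb E|X|\le a$. We expand the exponential and use $|\psi(X)|\le2|X|$ together with (2):
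$$\begin{aligned}
\mathbb E e^{-\sigma\psi(X)}&\le1-\sigma y(w)-\frac{\sigma}{10}\mathbb E|X|+\sum_{j\ge2}(2\sigma C_0a)^j\\
&\le1-\sigma y(w)-\frac{\sigma a}{20C_0}+8\sigma^2C_0^2a\\
&=1-\sigma\big(y(w)+\kappa a\big).
\end{aligned}$$
The claim follows from $\log x\le x-1$. □

Suppose now that the cut we want to apply is a finite sum $\sum_j\omega_jz_j$ of affine *pieces* $z_j$ with weights $\omega_j>0$. Fix a tolerance $\delta>0$ and a step size $\eta>0$, and let
$$p_j=\eta\,\omega_j\big(\|z_j\|_\pi+\delta\big).\tag{3}$$
Assume that $\sum_jp_j\le1$. We select at most one piece, piece $j$ with probability $p_j$, and rescale it to
$$y=\frac{\eta\,\omega_j}{p_j}\,z_j=\frac{z_j}{\|z_j\|_\pi+\delta}.$$
If no piece is selected, we set $y=0$. This is the magnitude-proportional rule of [1], applied to pieces in place of coordinates. It guarantees $\|y\|_\pi\le1$. Moreover, for every point $u$,
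$$\mathbb E\,y(u)=\eta\sum_j\omega_jz_j(u),\qquad
\mathbb E|y(u)|=\eta\sum_j\omega_j|z_j(u)|,\qquad
\mathbb E\|y\|_\pi=\eta\sum_j\omega_j\|z_j\|_\pi.\tag{4}$$

### 3.2 Sparsification algorithm

We next choose the pieces so that each is either public or cheap to send. The parameters are
$$C_1=19+\frac1\sigma,\qquad K=\Big\lceil\log_2\frac{2C_1GR}{\epsilon}\Big\rceil,\qquad\delta=2^{-K}GR,\qquad H_k=\frac{2^kdK}{GR}.$$

The rounds are grouped into epochs $\mathcal T_0,\dots,\mathcal T_K$. Round $t$ has a query point $w_t$ and a step size $\eta_t$, and the step sizes in epoch $k$ add up to $H_k$. For $t\in\mathcal T_k$ let $\alpha_t=\eta_t/H_k$. The tangent planes of round $t$ are
$$\tau_{n,t}(u)=f_n(w_t)+\langle g_n(w_t),u-w_t\rangle,\qquad
\tau_t=\tau_{0,t}+\frac1N\sum_{n=1}^N\tau_{n,t}.$$
The reference function of epoch $k$ averages the tangent planes of the preceding epoch:
$$L_k=\frac1N\sum_{n=1}^N\ \sum_{t'\in\mathcal T_{k-1}}\alpha_{t'}\,\tau_{n,t'}.$$

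Section 3.3 constructs a random rounding $Q(z)$ of an affine function $z$. It takes finitely many values, all affine, and satisfies
$$\mathbb E\,|Q(z)(u)-z(u)|\le\delta\qquad\text{for every }u\in\mathcal W.\tag{5}$$

In round $t$ of epoch $k$, worker $m$ owns one piece for each $n\in I_m$, each $t'\in\mathcal T_{k-1}$, and each possible value $z$ of $Q(\tau_{n,t}-\tau_{n,t'})$. The piece is $z$, and its weight is
$$\frac{\alpha_{t'}}N\,\mathbb P\big[Q(\tau_{n,t}-\tau_{n,t'})=z\big].$$
The weights of all workers' pieces add up to one. There is also one public piece, defined in Algorithm 1.

**Algorithm 1** Sparsified cutting-plane method

Set $w_0=0$, $\eta_0=H_0$, $\mathcal T_0=\{0\}$ and $F_0=0$. For $k=1,\dots,K$, do the following.

1. Each worker broadcasts its share of $L_k$, rounded so that the error on $\mathcal W$ is at most $\delta/M$. Let $\tilde L_k$ be the sum.
2. Run new rounds $t$ until the step sizes of epoch $k$ add up to $H_k$.
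   - (a) Let $\pi_t\propto e^{-F_{t-1}}$ on $\mathcal W$. Let $w_t$ be its mean, and write $\|\cdot\|_t=\|\cdot\|_{\pi_t}$.
   - (b) Worker $m$ broadcasts $\frac1N\sum_{n\in I_m}f_n(w_t)$, rounded up to a multiple of $\delta/M$. Let $v_t$ be $f_0(w_t)$ plus the sum of these numbers.
   - (c) Worker $m$ sums $\omega_j(\|z_j\|_t+\delta)$ over its pieces, rounds up to a multiple of $\delta/M$, and broadcasts the result $A_t^m$.
   - (d) Define the public piece $z_0=\tilde L_k+\tau_{0,t}-v_t$, with weight $\omega_0=1$. Set $A_t=\|z_0\|_t+\delta+\sum_mA_t^m$.
   - (e) Let $\eta_t$ be the smaller of $1/A_t$ and the unused part of $H_k$.
   - (f) Select at most one piece according to (3). If it belongs to a worker, that worker broadcasts it. Let $y_t$ be the rescaled piece, or zero, and set $F_t=F_{t-1}+\sigma\psi(y_t)$.

Output $\hat w=\sum_{t\in\mathcal T_K}\alpha_tw_t$.

To carry out step (f), the public coins choose the public piece with probability $\eta_t(\|z_0\|_t+\delta)$ and worker $m$ with probability $\eta_tA_t^m$. These probabilities add up to at most one. A chosen worker sends its piece $j$ with probability $\omega_j(\|z_j\|_t+\delta)/A_t^m$, and passes with the remaining probability.

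### 3.3 Coding strategy

The rounding $Q$ is a stratified version of the coordinate sparsifier of [1]. Stratification gives a bound on the length of every outcome. We need such a bound because step (f) favors some outcomes over others.

Write $z(u)=c+\langle h,u\rangle$. Let $\nu=\delta/(2R)$ and $q_i=\min(|h_i|/\nu,1)$. Put each coordinate with $q_i<1$ in its own group, and merge two groups as long as their combined $q$-mass is at most one. Then make the following choices independently.

- Round $c$ without bias to a neighboring multiple of $\delta$.
- If $q_i=1$, round $h_i$ without bias to a neighboring multiple of $\nu$.
- In each group select at most one coordinate, coordinate $i$ with probability $q_i$. Give it the value $\nu\,\mathrm{sign}(h_i)$, and set the other coordinates of the group to zero.

**Proposition 2.** *The rounding $Q$ satisfies (5). The slope of $Q(z)$ always has at most $1+2\sum_iq_i$ nonzero coordinates, each an integer multiple of $\nu$.*

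*Proof.* Every coefficient is unbiased. A coordinate with $q_i=1$ contributes at most $\nu^2u_i^2$ to the variance of $Q(z)(u)$. A group contributes at most its second moment, which is the sum of $q_i\nu^2u_i^2$ over the group. The variance is therefore at most $\delta^2/4+\nu^2R^2\le\delta^2$, which gives (5). When merging stops, at most one group has mass at most $1/2$. This gives the bound on the number of nonzero coordinates. □

## 4 Theoretical guarantees on communication

In this section we bound the accuracy and the cost of Algorithm 1, and then prove a lower bound. We measure sparsity by the expected number of coordinates that the sparsifier of [1] keeps at threshold $\epsilon/R$.

**Definition 3.** *The sparsity of problem (1) at accuracy $\epsilon$ is*
$$s_\epsilon=\sup_{n\ge1,\ w\in\mathcal W}\ \sum_{i=1}^d\min\Big(\frac{R\,|g_n(w)_i|}{\epsilon},\,1\Big).$$

If every $g_n(w)$ is $s$-sparse, then $s_\epsilon\le s$ for all $\epsilon$. The support may depend on both $n$ and $w$, and the gradient of the regularizer may be dense. More generally, suppose that every $g=g_n(w)$ is $(\rho,s)$-approximately sparse in the sense of [1], meaning that $\|g_{S^c}\|_1\le\rho\|g_S\|_1$ for some set $S$ of size $s$. Then
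$$s_\epsilon\le s+\rho\sqrt s\,GR/\epsilon.$$

For $u\in\mathcal W$, define the gaps
$$\Delta_t(u)=\big[f(w_t)-f^*\big]+\big[f(u)-\tau_t(u)\big],\qquad
\Gamma_k(u)=\sum_{t\in\mathcal T_k}\eta_t\Delta_t(u).$$
Both brackets are nonnegative. The next lemma shows that the pieces add up to the usual cut, and that the gaps control their absolute values near the optimum.

**Lemma 4.** *In round $t$ of epoch $k\ge1$, the pieces, including the public one, have the following properties.*

*(a) For every $u\in\mathcal W$, $\ \big|\sum_j\omega_jz_j(u)-\big(\tau_t(u)-f(w_t)\big)\big|\le3\delta$.*

*(b) If $u\in\mathcal W$ and $f(u)\le f^*+\delta$, then $\ \sum_j\omega_j|z_j(u)|\le\Delta_t(u)+2\Gamma_{k-1}(u)/H_{k-1}+4\delta$.*

*(c) $\sum_j\omega_j\|z_j\|_t\ge A_t-3\delta$.*

*Proof.* By (5), the weighted sum of the workers' pieces is within $\delta$ of $\frac1N\sum_{n\ge1}\tau_{n,t}-L_k$ on $\mathcal W$. Also $|\tilde L_k-L_k|\le\delta$ and $|v_t-f(w_t)|\le\delta$. Adding $z_0$ proves (a).

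For (b), let $\beta_{n,t}=f_n(u)-\tau_{n,t}(u)$, which is nonnegative by convexity. Put
$$\bar\beta_t=\frac1N\sum_{n\ge1}\beta_{n,t},\qquad
B=\sum_{t'\in\mathcal T_{k-1}}\alpha_{t'}\bar\beta_{t'}\le\frac{\Gamma_{k-1}(u)}{H_{k-1}}.$$
We have
$$|\tau_{n,t}(u)-\tau_{n,t'}(u)|=|\beta_{n,t}-\beta_{n,t'}|\le\beta_{n,t}+\beta_{n,t'}.$$
Averaging over $n$ and $t'$ and using (5) gives
$$\sum_{j\ne0}\omega_j|z_j(u)|\le\bar\beta_t+B+\delta.$$

Next, $L_k(u)+\tau_{0,t}(u)=f(u)-B-\beta_{0,t}$, and $|f(u)-f(w_t)|\le f(w_t)-f^*+\delta$. Hence
$$|z_0(u)|\le f(w_t)-f^*+B+\beta_{0,t}+3\delta.$$
Since $\Delta_t(u)=f(w_t)-f^*+\beta_{0,t}+\bar\beta_t$, adding the last two displays proves (b).

For (c), the total weight of all pieces is two, and rounding adds at most $\delta$ to $A_t$. Thus $A_t\le\sum_j\omega_j\|z_j\|_t+3\delta$. □

A single potential argument now bounds both the error and the number of rounds.

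**Lemma 5.** *Algorithm 1 is $\epsilon$-accurate. The number $T$ of rounds in epochs $1,\dots,K$ satisfies $\mathbb ET\le K+C_1dK/\kappa$.*

*Proof.* Fix an instance. Each $\tau_{n,t}$ is bounded by $3GR$ in absolute value on $\mathcal W$, so every piece is bounded by $O(\sqrt d\,GR)$. Hence $A_t$ and $y_t$ are uniformly bounded. Every round except the last of an epoch has $\eta_t=1/A_t$, so $T$ is bounded by a deterministic number. We may therefore sum conditional expectations up to time $T$.

Consider the potential
$$\Phi_t=\log\Big(\frac1{\mathrm{vol}(\mathcal W)}\int_{\mathcal W}e^{-F_t(u)}\,du\Big).$$
We have $\Phi_0=0$ and $\Phi_t-\Phi_{t-1}=\log\mathbb E_{\pi_t}e^{-\sigma\psi(y_t)}$. Proposition 1 gives
$$\Phi_T\le-\sigma\sum_{t=1}^T\big(y_t(w_t)+\kappa\|y_t\|_t\big).\tag{6}$$

For a lower bound, let $\theta=\delta/(4GR)=2^{-K-2}$. Let $\xi$ be uniform on $(1-\theta)w^*+\theta\mathcal W$, independently of the algorithm. The function $f$ is $2G$-Lipschitz, so $f(\xi)\le f^*+\delta$. Since $K\ge5$, we have $\log(1/\theta)\le K$. Restricting the integral to the support of $\xi$ and applying Jensen's inequality gives
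$$\Phi_T\ge-dK-\mathbb E_\xi F_T(\xi).\tag{7}$$
Combining (6) and (7), we obtain
$$\mathbb E\sum_{t=1}^TX_t\le\frac{dK}{\sigma},\qquad
X_t:=y_t(w_t)+\kappa\|y_t\|_t-y_t(\xi)-\tfrac1{10}|y_t(\xi)|.\tag{8}$$

Let $\mathbb E_t$ denote expectation conditioned on $\xi$ and on the selections before round $t$. These selections determine whether round $t$ occurs, as well as its epoch $k$, its pieces, $w_t$ and $\eta_t$. From now on we evaluate $\Delta_t$ and $\Gamma_k$ at $\xi$. Note that $\tau_t(w_t)=f(w_t)$ and $\tau_t(\xi)-f(w_t)\le-\Delta_t+\delta$. By (4) and Lemma 4,
$$\begin{aligned}
\mathbb E_t\,y_t(w_t)&\ge-3\delta\eta_t,\\
\mathbb E_t\|y_t\|_t&\ge\eta_t(A_t-3\delta),\\
\mathbb E_t\,y_t(\xi)&\le\eta_t(-\Delta_t+4\delta),\\
\mathbb E_t|y_t(\xi)|&\le\eta_t\big(\Delta_t+2\Gamma_{k-1}/H_{k-1}+4\delta\big).
\end{aligned}$$
Since $\kappa\le1/40$, it follows that
$$\mathbb E_tX_t\ge\kappa\,\eta_tA_t+0.9\,\eta_t\Delta_t-0.2\,\eta_t\frac{\Gamma_{k-1}}{H_{k-1}}-8\delta\eta_t.$$

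We sum this inequality over all rounds. All but at most $K$ rounds have $\eta_tA_t=1$. The step sizes of epoch $k$ add up to $2H_{k-1}$, and all step sizes add up to at most $2H_K=2dK/\delta$. Thus (8) yields
$$\kappa(\mathbb ET-K)+0.9\sum_{k=1}^K\mathbb E\Gamma_k-0.4\sum_{k=0}^{K-1}\mathbb E\Gamma_k\le\Big(\frac1\sigma+16\Big)dK.$$
The Lipschitz bound gives $\Delta_0\le6GR$, so $\Gamma_0\le6dK$. Every $\Gamma_k$ is nonnegative, and therefore
$$\kappa(\mathbb ET-K)+0.9\,\mathbb E\Gamma_K\le C_1dK.$$
Both terms on the left are nonnegative. The first gives the bound on $\mathbb ET$. The second, together with convexity, gives
$$\mathbb Ef(\hat w)-f^*\le\frac{\mathbb E\Gamma_K}{H_K}\le2C_1\delta\le\epsilon.\qquad\square$$

Lemma 5 does not use sparsity. It shows that $O(d\log(GR/\epsilon))$ cuts suffice, as in the center-of-gravity method, even though each transmitted cut comes from a single example. Sparsity makes those cuts short, which leads to our main result.

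**Theorem 6.** *Algorithm 1 is $\epsilon$-accurate for problem (1), and its expected number of bits is*
$$O\Big((M+s_\epsilon)\,d\,\log\frac{GR}{\epsilon}\,\log\frac{dMGR}{\epsilon}\Big).$$
*The implied constant is universal. In particular, the bound does not depend on $N$.*

*Proof.* Accuracy follows from Lemma 5. Let $b=\log_2(dMGR/\epsilon)$, and note that $\delta\ge\epsilon/(4C_1)$.

A worker's share of $L_k$ has slope of norm at most $G$ and intercept of size at most $2GR$. Round the slope coordinates to the nearest multiples of $\delta/(MR\sqrt d)$, and the intercept to the nearest multiple of $\delta/M$. This gives error at most $\delta/M$ and takes $O(db)$ bits. Step 1 therefore costs $O(KMdb)$ bits in total.

Each number in steps 2(b) and 2(c) is a multiple of $\delta/M$ of size $O(\sqrt d\,GR)$. These steps cost $O(Mb)$ bits per round.

A transmitted piece is a rounding of an affine function with slope $h=g_n(w_t)-g_n(w_{t'})$. The map $x\mapsto\min(|x|/\nu,1)$ is subadditive, and $\nu\ge\epsilon/(8C_1R)$. Hence $\sum_iq_i\le16C_1s_\epsilon$. By Proposition 2, the piece is described by $O(1+s_\epsilon)$ indices and integers, each with $O(b)$ bits.

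Each round thus costs $O((M+s_\epsilon)b)$ bits, and $\mathbb ET=O(dK)$ by Lemma 5. □

**Remark 1.** *The protocol also runs with a parameter server and no broadcast channel. The server adds up the messages of steps 1, 2(b) and 2(c) before forwarding them, chooses the speaker, and forwards the selected piece. Each worker then sends and receives $\tilde O((1+s_\epsilon)d)$ bits in expectation.*

**Remark 2.** *Lemma 5 uses only that $Q$ takes finitely many values and satisfies (5). Any other short description of a tangent plane can therefore replace sparsity. For instance, if the parameter is a $p\times q$ matrix and each $g_n(w)$ has rank one, rounding the two factors gives a total cost of $\tilde O((M+p+q)pq)$.*

We now show that, when $s\le M$, the better of sparse SGD and Algorithm 1 is nearly optimal at every accuracy.

**Theorem 7.** *Let $\mathcal W$ be the Euclidean ball of radius $R$, let $f_0=0$, and let $s\in[d]$. Let $B^*$ be the least cost of an $\epsilon$-accurate protocol for the class of all instances with $s$-sparse subgradients. Then*
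$$2^{-10}\min\Big\{\frac{sG^2R^2}{\epsilon^2},\,Md\Big\}\le B^*\le O\Big(\min\Big\{\frac{sG^2R^2}{\epsilon^2},\,(M+s)d\Big\}\log^2\frac{dMGR}{\epsilon}\Big).$$

*Proof.* The second term of the upper bound is Theorem 6. For the first, run projected SGD with examples chosen by the public coins. Round each gradient coordinate without bias to a neighboring multiple of $G/\sqrt s$. A message has $O(s\log(2d))$ bits and second moment at most $2G^2$, so $O(G^2R^2/\epsilon^2)$ steps suffice.

For the lower bound, put $P=(GR/(4\epsilon))^2\ge1$ and
$$J=\min\{\lfloor d/s\rfloor,\lfloor P\rfloor\},\qquad M'=\min\{M,\lfloor P/J\rfloor\},\qquad d'=sJ,\qquad r=R/\sqrt{d'}.$$
Then $JM'\le P$ and $d'M'\ge\frac12\min\{sP,Md\}$.

Split the first $d'$ coordinates into $J$ blocks of size $s$. Give each worker $m\le M'$ an independent uniform vector $x_m\in\{\pm1\}^{d'}$. For each block, this worker holds the loss
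$$\frac G{\sqrt s}\sum_{i\in\text{block}}|w_i-r\,x_{m,i}|.$$
The remaining workers hold no examples. These losses have $s$-sparse subgradients of norm at most $G$.

Clipping the first $d'$ coordinates to $[-r,r]$ and setting the rest to zero does not increase $f$. We may assume that the output has this form. With $S=\sum_mx_m$, we then have
$$f(\hat w)-f^*=\frac{G}{M'J\sqrt s}\big(r\|S\|_1-\langle S,\hat w\rangle\big).\tag{9}$$
Since $\mathbb ES_i^2=M'$ and $\mathbb ES_i^4\le3M'^2$, Hölder's inequality gives $\mathbb E\|S\|_1\ge d'\sqrt{M'/3}$.

Consider a protocol of cost $B$. Let $\Pi$ consist of its transcript and public coins, and let $\mu_m=\mathbb E[x_m\mid\Pi]$. Given the public coins, the probability of a transcript is a product of one factor per worker. The vectors $x_m$ therefore remain independent given $\Pi$. For $m\ne m'$ this implies
$$\mathbb E\langle\mu_m,\mu_{m'}\rangle=\mathbb E\langle x_m,x_{m'}\rangle=0.$$
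Consequently,
$$\mathbb E\big\|\mathbb E[S\mid\Pi]\big\|_2^2=\sum_{m,i}\mathbb E\mu_{m,i}^2\le2\sum_{m,i}I(x_{m,i};\Pi)\le2I(x;\Pi)\le2B.$$
The three inequalities use Pinsker's inequality, the independence of the input bits, and the fact that the transcripts form a prefix-free code for fixed public coins.

It follows that $\mathbb E\langle S,\hat w\rangle\le r\sqrt{2d'B}$. If $B\le d'M'/32$, then (9) gives
$$\mathbb E\big[f(\hat w)-f^*\big]\ge\frac{GR}{\sqrt{JM'}}\Big(\frac1{\sqrt3}-\frac14\Big)>\frac{GR}{4\sqrt P}=\epsilon.$$
Every $\epsilon$-accurate protocol therefore has $B>d'M'/32$, which proves the claim. □

## 5 Applications

In this section we apply Theorem 6 to the two convex models considered in [1], and then to discrete problems that require high accuracy.

### 5.1 Logistic regression and support vector machines

Consider
$$f(w)=\frac1N\sum_{n=1}^N\ell\big(b_n\langle a_n,w\rangle\big)+\lambda\|w\|_2^2,\qquad b_n\in\{\pm1\},$$
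where $\ell(x)=\log_2(1+e^{-x})$ or $\ell(x)=\max(1-x,0)$.

**Corollary 8.** *Suppose that every $a_n$ is $s$-sparse with $\|a_n\|_2\le1$. Let $0<\lambda\le1$ and $0<\epsilon\le1/2$. Then $f$ can be minimized over $\mathbb R^d$ to expected accuracy $\epsilon$ with $O\big((M+s)d\log^2(dM/(\lambda\epsilon))\big)$ bits in expectation.*

*Proof.* The losses are nonnegative and $f(0)=1$, so the minimizer lies in the ball of radius $R=\lambda^{-1/2}$. On this ball, the losses and the regularizer have subgradients of norm at most $G=2$. The subgradients of each loss are multiples of $a_n$, so $s_\epsilon\le s$. Now apply Theorem 6. □

### 5.2 Minimum cuts and submodular sums

**Corollary 9.** *Let $d\ge2$. Suppose that the workers hold integer-valued submodular functions $\varphi_1,\dots,\varphi_N$ on the subsets of $[d]$. Assume that each depends on at most $s$ elements and is bounded in absolute value by $V\ge1$. An exact minimizer of $\sum_n\varphi_n$ can be found with probability at least $1-1/d$, using $O\big((M+s)d\log^2(dMNV)\big)$ bits in expectation.*

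*Proof.* Let $\mathcal W=[0,1]^d$, let $\vartheta$ be uniform on $[0,1]$, and set
$$f_n(w)=N\,\mathbb E_\vartheta\,\varphi_n(\{i:w_i>\vartheta\}).$$
This is a multiple of the Lovász extension, so it is convex [24]. It has $s$-sparse subgradients with entries of size at most $2NV$. With $f_0=0$, the minimum of $f$ equals that of $\sum_n\varphi_n$.

Apply Theorem 6 with $R=\sqrt d$, $G=2NV\sqrt s$ and $\epsilon=1/d$. Output $\{i:\hat w_i>\vartheta\}$ for a public random $\vartheta$. The excess value of this set is a nonnegative integer with expectation at most $1/d$, so it is zero with probability at least $1-1/d$. □

In a directed graph, the contribution of an arc to a source–sink cut is a submodular function of at most two vertices. Suppose that the arcs of a graph with $d$ vertices and polynomially bounded integer capacities are split between two parties. By Corollary 9, they can find a minimum source–sink cut, and hence the maximum flow value, with $O(d\log^2d)$ bits.

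The same bound holds for the optimal cost of a feasible minimum-cost flow problem with integer data bounded by $V=\mathrm{poly}(d)$. Let $\chi$ be the public demand vector, and let arc $(i,j)$ have capacity $u_{ij}$ and cost $c_{ij}$. By linear programming duality, the optimal cost is the negative of the minimum of
$$-\langle\chi,w\rangle+\sum_{(i,j)}u_{ij}\max(w_j-w_i-c_{ij},\,0).$$
Shortest-path potentials in an optimal residual graph give a minimizer with $\|w\|_\infty\le dV$. We apply Theorem 6 with $s=2$ and $\epsilon=1/(4d)$, evaluate the objective at $\hat w$ to within $1/8$, and round to the nearest integer. By Markov's inequality, the result is exact with probability at least $1-1/d$.

## 6 Conclusions

We have shown that when each loss has sparse gradients, distributed convex optimization needs communication nearly linear in the dimension and polylogarithmic in the inverse accuracy. The protocol applies magnitude-proportional sampling to differences of tangent planes, and convexity alone controls the resulting noise. For $s\le M$, the communication complexity is $\min\{sG^2R^2/\epsilon^2,Md\}$ up to logarithmic factors.

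We have not proved that the term $sd$ is necessary when $s$ is much larger than $M$. Our guarantees also concern communication only. Each round passes over the local data and uses the mean and covariance of a log-concave density, and we make no claim about running time.

## References

[1] J. Wangni, J. Wang, J. Liu, and T. Zhang. Gradient sparsification for communication-efficient distributed optimization. arXiv:1710.09854, 2017.

[2] D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. *NeurIPS*, 2017.

[3] S. Stich, J.-B. Cordonnier, and M. Jaggi. Sparsified SGD with memory. *NeurIPS*, 2018.

[4] Z. Li, D. Kovalev, X. Qian, and P. Richtárik. Acceleration for compressed gradient descent in distributed and federated optimization. *ICML*, 2020.

[5] L. Condat, A. Maranjyan, and P. Richtárik. BiCoLoR: Communication-efficient optimization with bidirectional compression and local training. arXiv:2601.12400, 2026.

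[6] J. Acharya, C. De Sa, D. Foster, and K. Sridharan. Distributed learning with sublinear communication. arXiv:1902.11259, 2019.

[7] P. Yue, H. Zhao, C. Fang, D. He, L. Wang, Z. Lin, and S.-C. Zhu. CORE: Common random reconstruction for distributed optimization with provable low communication complexity. arXiv:2309.13307, 2023.

[8] J. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. *Journal of Complexity*, 1987.

[9] S. Vempala, R. Wang, and D. Woodruff. The communication complexity of optimization. arXiv:1906.05832, 2019.

[10] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye. Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146, 2024.

[11] A. Jambulapati, J. R. Lee, Y. P. Liu, and A. Sidford. Sparsifying generalized linear models. *STOC*, 2024.

[12] A. Munteanu, C. Schwiegelshohn, C. Sohler, and D. Woodruff. On coresets for logistic regression. *NeurIPS*, 2018.

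[13] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.

[14] J. Blikstad, J. van den Brand, Y. Efron, S. Mukhopadhyay, and D. Nanongkai. Nearly optimal communication and query complexity of bipartite matching. *FOCS*, 2022.

[15] H. Gholizadeh and Y. Jiang. A subquadratic two-party communication protocol for minimum cost flow. Preprint, 2025.

[16] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

[17] Y. Carmon, Y. Jin, A. Sidford, and K. Tian. Variance reduction for matrix games. *NeurIPS*, 2019.

[18] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

[19] R. Paes Leme, C. Podimata, and J. Schneider. Corruption-robust contextual search through density updates. *COLT*, 2022.

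[20] S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 2012.

[21] Y. Nesterov. Primal-dual subgradient methods for convex problems. *Mathematical Programming*, 2009.

[22] D. Woodruff and Q. Zhang. Tight bounds for distributed functional monitoring. arXiv:1112.5153, 2011.

[23] C. Borell. Convex measures on locally convex spaces. *Arkiv för Matematik*, 1974.

[24] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.
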